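\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}

\title{A Short Proof of Cactus Dominance\\ for Multi-trace Moments in the SYK Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider connected averages of $V$ traces of powers of the SYK Hamiltonian, with $N$ Majorana fermions and interactions of even length $p$. Berkooz, Brukner, Narovlansky and Raz showed that for Gaussian couplings these are given, at order $\binom{N}{p}^{1-V}$, by 1PI cactus diagrams. We give a short, self-contained proof, for fixed powers and any limit with $p/N\to0$. This includes both fixed $p$ and the double scaled limit. A spanning tree turns each diagram into $\binom{N}{p}^{1-V}$ times an average over independent index sets. In this form the diagrams that are not 1PI vanish, the other non-cacti are suppressed by Markov's inequality, and the cacti can be evaluated exactly. The proof comes with an explicit error bound at finite $N$. It also establishes the vector model description, to the same order, for i.i.d.\ couplings with any fixed even distribution whose moments are finite.
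\end{abstract}

\section{Introduction}

The Sachdev-Ye-Kitaev (SYK) model \cite{SY,Kitaev} couples $N$ Majorana fermions through random $p$-body interactions, and has become a standard testing ground for ideas about chaos and holography. It can be solved at large $N$ when $p$ is fixed \cite{MS}, and also in the double scaled limit, where $p^2/N$ is fixed \cite{ES,Cotler,BINT}.

The average of one trace determines the mean density of states. Connected averages of several traces describe how the density changes from one realization of the couplings to another. Berkooz, Brukner, Narovlansky and Raz \cite{BBNR} identified the leading contribution for any number of traces. It is a sum over one particle irreducible (1PI) cactus graphs, and it is reproduced by a vector model of the couplings. This is the starting point for their discussion of correlations between boundaries that do not come from wormhole geometries.

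Our purpose is to give a simpler proof of this result. We write one exact formula for the value of an arbitrary diagram, and read all parts of the theorem from it.

\subsection{The model, and what is known about it}\label{sec:model}

Let $N$ and $p$ be even, with $2\le p<N$, and let $\{\psi_i,\psi_j\}=2\delta_{ij}$ for $i,j=1,\dots,N$. An \emph{index set} is a set $I=\{i_1<\dots<i_p\}$ of $p$ sites. We put $\Psi_I=i^{p/2}\psi_{i_1}\cdots\psi_{i_p}$ and
\begin{equation}
H=\epsilon^{1/2}\sum_{I}J_I\Psi_I,\qquad \epsilon=\binom{N}{p}^{-1}.
\end{equation}
The $J_I$ are independent standard Gaussians, except in Theorem \ref{thm:vector} and its proof. The trace is normalized by $\tr 1=1$. From the fermion algebra we need only
\begin{gather}
\Psi_I^2=1,\qquad \Psi_I\Psi_{I'}=(-1)^{|I\cap I'|}\Psi_{I'}\Psi_I, \label{eq:algebra}\\
|\tr(\Psi_{I_1}\cdots\Psi_{I_k})|\le1,\qquad
\tr(\Psi_{I_1}\cdots\Psi_{I_k})=0\ \text{ unless }\ I_1\oplus\dots\oplus I_k=\emptyset, \label{eq:conservation}
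\end{gather}
where $\oplus$ is the symmetric difference. We write $M(k)=\langle\tr H^k\rangle_J$, which vanishes for odd $k$. The connected moment $M_c(k_1,\dots,k_V)$ is the joint cumulant of $\tr H^{k_1},\dots,\tr H^{k_V}$.

For two traces the leading term was obtained by Feng, Tian and Wei \cite{FTW}, and was analyzed as a fluctuation of the overall scale by Jia and Verbaarschot \cite{JV}. For general $V$ we know of two arguments.

The argument of \cite{BBNR} views \eqref{eq:conservation} as conservation of a $\mathbb Z_2^N$ valued momentum, and counts constraints to get the bound $\epsilon^{V-1}$. It then works out the shape of a general 1PI cactus. For any other graph, a painting procedure produces an irreducible relation among three or more momenta. The suppression caused by such a relation is explained on the example of three index sets.

Pluma and Speicher \cite[Theorem 4.1]{PS} had earlier found the limit of $\epsilon^{1-V}M_c$, written as a sum over pairs of pairings. Their theorem also allows odd $p$, $p$ proportional to $N$, and several independent Hamiltonians, none of which we treat. They remove traces one at a time, and discard the remaining diagrams using \cite[Lemma 4]{FTW}, which is proved by a case analysis of binomial sums. A second counting argument and a second iteration then decouple the traces.

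The proof below needs no reduction of diagrams, no description of the general cactus, and no binomial asymptotics. We take the momentum picture from \cite{BBNR}. The observation that fixing one index set does not change the value of a chord diagram appears in \cite[section 3.1]{BBNR} and \cite[Lemma 3.4]{PS}. Loop momenta and fundamental cycles are textbook tools \cite[section 1.9]{Diestel}. What we add is to treat the loop momenta as independent random sets. The classification of the diagrams and their suppression then come from the same equation.

\section{Framework and Main Results}\label{sec:framework}

Fix $V\ge2$ and $k_1,\dots,k_V\ge1$. We assume that $K=\sum_vk_v$ is even, since otherwise $M_c=0$. Wick's theorem gives a sum over pairings $\pi$ of the $K$ insertions of $H$. We regard $\pi$ as a graph with one vertex for each trace and one edge for each of the $K/2$ pairs. A pair inside a single trace is a self-loop. The value of $\pi$ is
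\begin{equation}\label{eq:weight}
w(\pi)=\epsilon^{K/2}\sum_{(I_e)}\ \prod_{v=1}^V t_v ,
\end{equation}
where each edge $e$ carries an index set $I_e$, and $t_v$ is the trace of the ordered product of the $\Psi$'s at the vertex $v$. Since $w$ factorizes over connected components,
\begin{equation}\label{eq:wick}
M_c(k_1,\dots,k_V)=\sum_{\pi\ \text{connected}}w(\pi).
\end{equation}
A pairing $\tau$ of a single trace is called a \emph{chord diagram}, and $M(k)=\sum_\tau w(\tau)$.

Erasing the self-loops of $\pi$ leaves its \emph{multi-trace diagram} $G$, a multigraph on the labeled vertices $1,\dots,V$. Let $n(G)$ be the number of pairings with diagram $G$, and let $W(G)$ be the sum of their values.

We count self-loops and pairs of parallel edges as cycles. A connected graph is \emph{1PI} if every edge lies on at least one cycle, or equivalently if no single cut edge disconnects it. It is a \emph{cactus} if every edge lies on at most one cycle. Neither property is affected by self-loops.

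\begin{theorem}[Cactus dominance]\label{thm:main}
Let the couplings be Gaussian, and let $G$ be a connected multi-trace diagram.
\begin{enumerate}
\item[(i)] If $G$ is not 1PI, then $W(G)=0$.
\item[(ii)] If $G$ is not a cactus, then $|W(G)|\le n(G)\,\dfrac{Kp}{2N}\,\epsilon^{V-1}$.
\item[(iii)] If $G$ is a 1PI cactus with $E$ edges, degrees $d_v$, and $c$ cycles of length two, then
\begin{equation}\label{eq:cactus}
W(G)=\epsilon^{V-1}\,2^{E-c}\prod_{v=1}^V\left(\frac{d_v}{2}\right)!\binom{k_v/2}{d_v/2}M(k_v).
\end{equation}
\end{enumerate}
\end{theorem}

There are $(K-1)!!$ pairings in all, so the theorem gives
\begin{equation}\label{eq:total}
\Big|M_c(k_1,\dots,k_V)-\sum_{\text{1PI cacti }G}W(G)\Big|\le (K-1)!!\,\frac{Kp}{2N}\,\epsilon^{V-1}.
\end{equation}
For even $k$ we have $M(k)\le(k-1)!!$, and Jensen's inequality gives $M(k)\ge M(2)^{k/2}=1$. Hence, for fixed $k_v$ and $p/N\to0$, \emph{a connected diagram with $n(G)>0$ is of order $\epsilon^{V-1}$ if it is a 1PI cactus, and is $o(\epsilon^{V-1})$ otherwise}. Together with \eqref{eq:cactus}, this is the result of \cite[sections 3.2--3.5]{BBNR}. The symmetry factor $\hat S$ used there is $2^c$.

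The second statement is the vector model of \cite[section 4]{BBNR}, which expresses the leading term through the single variable $h_2=(\epsilon\sum_IJ_I^2)^{1/2}$.

\begin{theorem}[Vector model]\label{thm:vector}
Let the $J_I$ be i.i.d., with an even distribution of variance one whose moments are all finite. Then
\begin{equation}\label{eq:vector}
M_c(k_1,\dots,k_V)=\big\langle h_2^{k_1},\dots,h_2^{k_V}\big\rangle_{c}\ \prod_{v=1}^VM(k_v)+O\Big(\frac pN\,\epsilon^{V-1}\Big),
\end{equation}
where $\langle\,\cdot\,\rangle_c$ is the joint cumulant. The implied constant depends only on the $k_v$ and on the distribution.
\end{theorem}

\subsection{Plan of the paper}

Theorem \ref{thm:main} is proved in sections \ref{sec:tree}--\ref{sec:value}. In section \ref{sec:thermal} we pass to partition functions and densities of states. Section \ref{sec:vector} proves Theorem \ref{thm:vector}, and section \ref{sec:discussion} discusses the range of validity. Appendix \ref{app:sharp} improves the error term, and is not used in the proofs of the theorems.

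\section{Connected Multi-Trace Moments}

The mechanism can already be seen for two traces joined by $r$ edges. By \eqref{eq:conservation}, the index set of one edge must be the symmetric difference of the other $r-1$, which costs a factor $\epsilon$. This symmetric difference must also have $p$ elements. That is impossible for $r=1$, automatic for $r=2$, and unlikely for $r\ge3$. A spanning tree reduces every diagram to these three cases.

\subsection{One formula for all diagrams}\label{sec:tree}

Fix a connected pairing $\pi$ and a spanning tree $T$ of its graph. For each edge $f\notin T$, let $C_f$ be the unique cycle in $T\cup\{f\}$. Call a set of edges \emph{even} if it has even degree at every vertex, with self-loops counted twice. Every even set $F$ satisfies
\begin{equation}\label{eq:basis}
F=\bigoplus_{f\in F\setminus T}C_f .
\end{equation}
Indeed, the symmetric difference of the two sides is an even subset of $T$. It is empty because a nonempty forest has a leaf.

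In a nonzero term of \eqref{eq:weight}, the set of edges $\{e: i\in I_e\}$ is even for every site $i$, by \eqref{eq:conservation}. Applying \eqref{eq:basis} to each site gives
\begin{equation}\label{eq:flow}
I_e=\bigoplus_{f\notin T:\ e\in C_f}I_f .
\end{equation}
So we need only sum over the index sets of the $K/2-V+1$ edges outside $T$. Each of them takes $1/\epsilon$ values, and writing the sum as an average we get
\begin{equation}\label{eq:master}
\boxed{\ w(\pi)=\epsilon^{V-1}\ \Ex\Big[\mathbf 1\big\{|I_e|=p\ \text{ for all }e\in T\big\}\prod_{v}t_v\Big].\ }
\end{equation}
Here the $I_f$ with $f\notin T$ are independent uniformly random index sets, and the $I_e$ with $e\in T$ are defined by \eqref{eq:flow}. The integrand is understood to be zero when the indicator is. In particular $|w(\pi)|\le\epsilon^{V-1}$.

\subsection{Dominance of the cacti}\label{sec:dominance}

If $\pi$ is not 1PI, some edge $e$ lies on no cycle. Then $e\in T$, and \eqref{eq:flow} gives $I_e=\emptyset$. Hence $w(\pi)=0$, which proves (i).

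Next, \emph{if the $C_f$ are edge disjoint, then they are the only cycles}. Indeed, by \eqref{eq:basis} any cycle is then a union of $C_f$'s, and a cycle contains no other cycle.

So if $\pi$ is not a cactus, some edge $e$ lies on $m\ge2$ of the $C_f$, where $m\le K/2$. This edge belongs to $T$, and $I_e=I_1\oplus\dots\oplus I_m$ is the symmetric difference of $m$ independent uniform index sets. Let $X=\sum_{a<b}|I_a\cap I_b|$, so that $\Ex X=\binom m2p^2/N$. Counting site by site, $|I_e|\ge mp-2X$. Markov's inequality therefore gives
\begin{equation}\label{eq:markov}
\Prob\big(|I_e|=p\big)\le\Prob\Big(X\ge\frac{(m-1)p}{2}\Big)\le\frac{mp}{N}\le\frac{Kp}{2N}.
\end{equation}
Inserting this in \eqref{eq:master} proves (ii).

\subsection{The value of a cactus}\label{sec:value}

Let $\pi$ be a 1PI cactus. The $C_f$ are then edge disjoint, so they are all of the cycles, and each edge lies on exactly one of them. By \eqref{eq:flow} each cycle carries a single index set. These sets are independent and uniform, and the indicator in \eqref{eq:master} equals $1$.

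A cycle through $v$ occupies two insertions of the trace $v$. The cycles, including the self-loops, thus induce a chord diagram $\tau_v$ on that trace. By \eqref{eq:algebra},
\begin{equation}
t_v=\prod_{\text{crossing chords }a,b\text{ of }\tau_v}(-1)^{|I_a\cap I_b|},\qquad \Ex\, t_v=w(\tau_v).
\end{equation}
This sign is invariant under permutations of the $N$ sites, which act transitively on index sets. So its mean is still $w(\tau_v)$ when the index set of one chord is held fixed.

Now root $T$, and order the vertices so that each comes after its parent. Every cycle is a path in $T$ closed by one more edge. A cycle through $v$ that avoids the edge from $v$ to its parent therefore stays among $v$ and its descendants. Hence at most one cycle through $v$ visits an earlier vertex. Conditioned on the index sets at all earlier vertices, $t_v$ thus has mean $w(\tau_v)$. Averaging from the last vertex to the first, we obtain
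\begin{equation}\label{eq:factor}
w(\pi)=\epsilon^{V-1}\,\Ex\prod_vt_v=\epsilon^{V-1}\prod_vw(\tau_v).
\end{equation}

It remains to count the pairings that have diagram $G$ and induce given $\tau_1,\dots,\tau_V$. (If some $k_v$ is odd there are none, and both sides of \eqref{eq:cactus} vanish.) At each vertex we assign the $d_v/2$ cycles of $G$ through $v$ to distinct chords of $\tau_v$, in $(d_v/2)!\binom{k_v/2}{d_v/2}$ ways. The other chords become self-loops. We then join the chosen chords along each cycle of $G$. For a cycle of length $\ell\ge3$ there are $2^\ell$ ways, since at each vertex we choose which end of the chord goes to which neighbor. For $\ell=2$ there are two ways. Together these give $2^{E-c}$.

The count does not depend on the $\tau_v$. Summing \eqref{eq:factor} over them replaces each $w(\tau_v)$ by $M(k_v)$, which proves (iii) and completes the proof of Theorem \ref{thm:main}. \qed

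\subsection{Partition functions and densities of states}\label{sec:thermal}

Let $\cZ(\beta)=\langle\tr e^{-\beta H}\rangle_J$, and let $\cZ_c(\beta_1,\dots,\beta_V)$ be the joint cumulant of the $\tr e^{-\beta_vH}$, with $\beta_v$ complex. The norm of $H$ is at most $\epsilon^{1/2}\sum_I|J_I|$, so both can be expanded in moments. We multiply the difference in \eqref{eq:total} by $\prod_v(-\beta_v)^{k_v}/k_v!$ and sum over the $k_v$. On a term $\beta^k$ with $k$ even, the operator $\beta^d(\partial/\partial\beta^2)^{d/2}$ produces the factor $(d/2)!\binom{k/2}{d/2}$. Therefore
\begin{equation}\label{eq:thermal}
\cZ_c(\beta_1,\dots,\beta_V)=\epsilon^{V-1}\Bigg[\sum_{\text{1PI cacti }G}2^{E-c}\prod_{v=1}^V\beta_v^{d_v}\Big(\frac{\partial}{\partial\beta_v^2}\Big)^{d_v/2}\cZ(\beta_v)+R\Bigg],
\end{equation}
where, with $B=\sum_v|\beta_v|$,
\begin{equation}\label{eq:remainder}
|R|\le\frac pN\sum_{K\text{ even}}\frac{B^K}{K!}\,(K-1)!!\,\frac K2=\frac pN\,\frac{B^2}{2}\,e^{B^2/2}.
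\end{equation}
Similarly, if $\rho_0$ is the mean density of states, the connected correlator of densities at energies $x_1,\dots,x_V$ is
\begin{equation}
\rho_c(x_1,\dots,x_V)\simeq\epsilon^{V-1}\sum_{\text{1PI cacti }G}2^{E-c}\prod_{v=1}^V\Big(-\frac{\partial}{\partial x_v}\frac1{2x_v}\Big)^{d_v/2}\big(x_v^{d_v}\rho_0(x_v)\big).
\end{equation}
This is meant after integration against a fixed polynomial, with the derivatives moved onto the polynomial. In that sense it is a restatement of \eqref{eq:total}. Collecting the labelings of each graph gives the sums over unlabeled cacti written in \cite{BBNR}.

\subsubsection*{An example}

For $V=3$ the 1PI cacti are the triangle and three chains of two double edges. With $s_v=k_v/2$, their coefficients in \eqref{eq:cactus} are $8s_1s_2s_3$ and $4s_1s_2s_3(s_v-1)$, where $v$ is the middle vertex of the chain. Adding them,
\begin{equation}
M_c(k_1,k_2,k_3)=\frac{\epsilon^2}{4}\,(K-2)\prod_{v=1}^3k_vM(k_v)+O\Big(\frac pN\,\epsilon^2\Big).
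\end{equation}
For $k_1=k_2=k_3=2$ the first term is $8\epsilon^2$, which is exactly the third cumulant of $\tr H^2=\epsilon\sum_IJ_I^2$.

\section{The Vector Model of the Couplings}\label{sec:vector}

We now prove Theorem \ref{thm:vector}. Sections \ref{sec:tree} and \ref{sec:dominance} used only that $t_v$ is bounded and vanishes unless momentum is conserved at $v$. We can therefore apply them to both sides of \eqref{eq:vector}.

Wick's theorem is replaced by the formula of Leonov and Shiryaev \cite{LS}. Divide $K$ random variables with finite moments into $V$ groups, and take the product within each group. The joint cumulant of these products is a sum over the partitions $\sigma$ of the $K$ variables whose blocks connect all the groups. Each $\sigma$ contributes the product of the joint cumulants of its blocks.

In our case a block of size $r$ contributes the $r$-th cumulant $\kappa_r$ of the distribution if its index sets all agree, and zero otherwise. Also $\kappa_r=0$ for odd $r$. Thus
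\begin{equation}\label{eq:LS}
M_c(k_1,\dots,k_V)=\sum_{\sigma}w(\sigma)\prod_{b\in\sigma}\kappa_{|b|},
\end{equation}
where $\sigma$ runs over connected partitions of the insertions into even blocks, and $w(\sigma)$ is \eqref{eq:weight} with one index set for each block.

For a chord diagram $\tau$ on $k$ insertions, let $\Delta_\tau(I_1,\dots,I_k)$ be the indicator that the two ends of every chord carry the same index set. For each $\tau$,
\begin{equation}\label{eq:h}
h_2^k=\epsilon^{k/2}\sum_{I_1,\dots,I_k}\Delta_\tau\,J_{I_1}\cdots J_{I_k}.
\end{equation}
Let $M_0(k)=\sum_\tau w(\tau)$ be the Gaussian moment. By \eqref{eq:h}, the quantity $\langle h_2^{k_1},\dots,h_2^{k_V}\rangle_c\prod_vM_0(k_v)$ is also given by \eqref{eq:LS}, with each $t_v$ replaced by
\begin{equation}
\tilde t_v=\sum_\tau w(\tau)\,\Delta_\tau .
\end{equation}
Like $t_v$, this is bounded and vanishes unless momentum is conserved. Call the resulting values $\tilde w(\sigma)$. We will show that $w(\sigma)-\tilde w(\sigma)=O(\epsilon^{V-1}p/N)$ for each $\sigma$.

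We may assume that some assignment of index sets to the blocks conserves momentum at every vertex, since otherwise both values vanish. Then \emph{$\sigma$ can be refined to a connected pairing $\pi$}. To see this, remove one block $b$, and add the conservation laws over a connected component of what remains. Every other block cancels, since it is even and lies in a single component. So $b$ has an even number of insertions in each component, and this number is nonzero because $\sigma$ is connected. We can therefore pair the insertions of $b$ so as to link the components in a ring, pairing the leftover insertions arbitrarily. The new partition is connected, and the same assignment still conserves momentum. Repeating this for each block gives $\pi$.

Now $w(\sigma)$ and $\tilde w(\sigma)$ are given by \eqref{eq:master} for $\pi$, with an additional indicator $\chi$ that edges from the same block carry equal index sets. If $\pi$ is not a 1PI cactus, both are $O(\epsilon^{V-1}p/N)$ by section \ref{sec:dominance}.

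If $\pi$ is a 1PI cactus, then with probability $1-O(\epsilon)$ its cycles carry distinct index sets. On this event $\tilde t_v=w(\tau_v)$, where $\tau_v$ is the induced chord diagram. On the same event $\chi$ equals a constant $\chi_0$, which is $1$ if each block lies within one cycle and $0$ otherwise. By \eqref{eq:factor}, both values are then
\begin{equation}
\chi_0\,\epsilon^{V-1}\prod_vw(\tau_v)+O(\epsilon^V).
\end{equation}
Since $\epsilon\le1/N$, this proves \eqref{eq:vector} with $M_0$ in place of $M$.

Finally, $M(k)=M_0(k)+O(\epsilon)$, because an even partition of one trace that is not a pairing has at most $k/2-1$ blocks. For even $k_v$ the cumulant of the $h_2^{k_v}$ is $O(\epsilon^{V-1})$, by \eqref{eq:h} and the same use of \eqref{eq:master}. If some $k_v$ is odd then $M(k_v)=M_0(k_v)=0$. In either case we may replace $M_0$ by $M$. \qed

\section{Discussion}\label{sec:discussion}

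Equation \eqref{eq:master} explains why cacti appear. Connecting $V$ traces always costs $\epsilon^{V-1}$, one factor for each edge of a spanning tree. There is a further cost unless every tree edge carries exactly one loop momentum, and this condition singles out the 1PI cacti. The single trace moments never had to be computed, which is why fixed $p$ and the double scaled limit need no separate treatment.

Our estimates concern fixed moments, and partition functions at bounded $\beta$ in the normalization $M(2)=1$. The bound \eqref{eq:remainder} gives no control when $\beta$ is of order $\sqrt N$ or larger. In particular it does not justify the use of \eqref{eq:thermal} in the Schwarzian regime or at late times, where \cite{BBNR} also applies it. For fixed $p\ge4$ and $\beta$ a small multiple of $\sqrt N$, a central limit theorem for the partition function, again driven by $\sum_IJ_I^2$, was recently proved in \cite{KNNS}. It would be interesting to reach the higher cumulants in that regime. We have also not addressed the subleading fluctuation parameters of \cite{BBNR}, or their gravitational interpretation.

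\appendix

\section{A sharper error term}\label{app:sharp}

The factor $Kp/2N$ in Theorem \ref{thm:main}(ii) and in \eqref{eq:total} can be replaced by $(80p/N)^{p/2}$. For fixed $p$ this is $O(\epsilon^{1/2})$. The power is optimal when $4\mid p$, since then $M_c(3,3)$ is of order $\epsilon^{3/2}$ \cite[section 5.1]{BBNR}.

It suffices to improve \eqref{eq:markov}. Condition on $A=I_3\oplus\dots\oplus I_m$, which is empty if $m=2$. The event $|A\oplus I_1\oplus I_2|=p$ is impossible unless $|A|\le3p$. Draw the $2p$ elements of $I_1$ and $I_2$ one at a time, and call a draw a \emph{repeat} if it lies in $A$ or has been drawn before. Suppose that $a\le5p$ sites are in $A$ or already drawn, and that $j$ elements of the current set have been drawn. The next draw is then a repeat with probability $(a-j)/(N-j)\le5p/N$.

A draw that is not a repeat increases the size of the running symmetric difference by one, and a repeat decreases it by at most one. To end with $p$ elements we therefore need at least $p/2$ repeats. A union bound over their positions gives
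\begin{equation}
\Prob\big(|I_1\oplus\dots\oplus I_m|=p\big)\le\binom{2p}{p/2}\Big(\frac{5p}{N}\Big)^{p/2}\le\Big(\frac{80p}{N}\Big)^{p/2}.
\end{equation}

\end{document}
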